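# Counting and Skipping the Regimes of the Alternating Direction Method of Multipliers on Well-Conditioned Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a linear program, the Alternating Direction Method of Multipliers (ADMM) passes through a succession of regimes, each a matrix recurrence. We ask what a spectral gap common to all these recurrences implies about the whole run, for standard form, a fixed penalty, no relaxation and a zero start. The gap does not keep the number of regimes polynomial. On transportation problems with $n$ variables, every eigenvalue other than 1 of every regime has modulus at most $\sqrt{1-n^{-2}}$, yet there can be $2^{n^{\Omega(1)}}$ distinct constant-step regimes. The gap does allow the regimes to be skipped approximately. For a solvable rational program with a known gap, any iterate and the limit can be computed to within $\delta$ times the norm of the limit, in time polynomial in the input size, the reciprocal of the gap, and $1/\delta$. Unless P = PSPACE, $1/\delta$ cannot be replaced by $\log(1/\delta)$, even for transportation problems.

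**Keywords:** ADMM, linear programming, transportation problem, computational complexity.

**AMS Classification:** 65K05, 90C05, 90C08, 90C60.

## 1 Introduction

Splitting methods are widely used for large linear programs (LPs), including network flow and optimal transport problems. We study ADMM on a solvable LP

$$\min c^Tx \quad\text{s.t.}\quad Ax=b,\ x\ge 0, \tag{1}$$

where $A$ has $n$ columns and full row rank.

Boley [3] wrote this iteration as a matrix recurrence governed by a diagonal matrix of flags marking the active constraints. While the flags stay fixed, the iteration is in one *regime*. It then either spirals toward a point or settles into a constant step, at a rate given by the eigenvalues for that regime. He proposed that acceleration should adapt to the current regime, and a regime can indeed be crossed quickly by squaring its matrix. Suppose, then, that all $2^n$ recurrences have good spectra. Are there only a few regimes? Can one find where ADMM goes without passing through them?

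Most existing analyses concern the last regime and the time needed to reach it. Identification bounds in terms of a nondegeneracy margin are given in [7, 20], long plateaus are constructed in [13], and extrapolation along the eventual trajectory is studied in [22]. For the related primal-dual hybrid gradient method, the regimes are described in [18]. Liu, Lu and Ge [19] prove that this method has finitely many regimes, and bound the rate of the last one when $A$ is totally unimodular. Pseudo-polynomial bounds for its restarted version on such matrices appear in [12]. These results neither give a polynomial count of the regimes nor predict the limit in polynomial time.

Other LP methods suggest conflicting answers. The central path consists of at most $n^2$ straight and curved segments, and can be traversed in a number of steps depending only on $A$ [26]. On the other hand, network pivoting can take exponentially many steps [27] and is NP-hard to predict [8], and predicting the general simplex method is PSPACE-complete [1, 10]. Online subgradient descent is also PSPACE-hard to predict [4]. Those hardness results use discontinuous choices, whereas a pass of ADMM is nonexpansive.

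We show that ADMM has features of both kinds. Let $\sqrt{1-\chi^{-2}}$ be the largest modulus of an eigenvalue other than 1 over all regimes. Given a bound on $\chi$, the run can be followed to relative accuracy $\delta$ in time polynomial in the input size, that bound and $1/\delta$, however long the run is (Theorem 7). Totally unimodular matrices have $\chi\le n$, so for them this is a fully polynomial approximation scheme. Nevertheless, transportation problems with a unique, strictly complementary solution can have $2^{n^{\Omega(1)}}$ long constant-step regimes (Theorem 15). On transportation problems it is also PSPACE-complete to decide where the limit sends most of one source's supply (Theorem 16). The constraint matrix of these problems depends only on their dimensions, so none of this complexity is visible in the spectra.

Throughout, the penalty is fixed, there is no relaxation, and ADMM starts from zero. Unmarked norms are Euclidean. Numbers are encoded in binary, and "poly" denotes a polynomial in the size of the input at hand.

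Sections 2 and 3 set up the iteration and its spectra, and section 4 shows how to skip regimes. Section 5 relates ADMM to a piecewise linear descent path. Section 6 builds mechanisms that count and compute, and section 7 realizes them as such paths. The lower bounds follow in section 8, with examples in section 9 and conclusions in section 10.

## 2 ADMM Iteration

Let $\rho>0$ be the penalty, $N=I-A^+A$ the orthogonal projector onto the nullspace of $A$, and $h=A^+b-Nc/\rho$. We use the iteration of [3], started from $z^{[0]}=u^{[0]}=0$.

> **Algorithm 1: One Pass of ADMM**
> 1. Set $x^{[k+1]}=N(z^{[k]}-u^{[k]})+h$.
> 2. Set $z^{[k+1]}=\max\{0,\,x^{[k+1]}+u^{[k]}\}$.
> 3. Set $u^{[k+1]}=u^{[k]}+x^{[k+1]}-z^{[k+1]}$.

The single vector $v=z+u$ determines both $z=\max\{v,0\}$ and $u=\min\{v,0\}$. One pass is the map

$$T(v)=v-F(v),\qquad F(v)=(I-N)z+Nu-h. \tag{2}$$

We write $F^{[k]}=F(v^{[k]})$. The following facts are standard [9].

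**Lemma 1.**

a. *For all $v,v'$, $\langle F(v)-F(v'),v-v'\rangle\ge\|F(v)-F(v')\|^2$. Equivalently, $\|T(v)-T(v')\|^2\le\|v-v'\|^2-\|F(v)-F(v')\|^2$.*

b. *The zeros of $F$ correspond to optimal solutions $z$ with multipliers $\rho u$. The iterates converge to a zero $v^*=z^*+u^*$, and their distance to each zero is nonincreasing.*

c. *Let $R=\|v^*\|$. Then $\|F^{[k]}\|$ is nonincreasing and at most $R/\sqrt{k+1}$, and $\sum_{i\ge k}\|F^{[i+1]}-F^{[i]}\|^2\le\|F^{[k]}\|^2$.*

**Proof:** The two sides of the first inequality differ by $\langle z-z',u-u'\rangle\ge0$. Part (b) is the usual convergence theorem. For (c), apply (a) to the pairs $v^{[i]},v^{[i+1]}$ and $v^{[i]},v^*$ and sum. ∎

**Lemma 2.** *For rational $A,b,c,\rho$, we have $R\le2^{\rm poly}$ and $\|v^{[k]}-v^*\|\le2^{\rm poly}/\sqrt{k+1}$.*

**Proof:** The zeros of $F$ are the sums $z+u$ over the solutions of the linear system

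$$z\ge0,\quad u\le0,\quad (I-N)z=A^+b,\quad Nu=-Nc/\rho,\quad u^TA^+b=z^TNc/\rho .$$

An iterate violates the first two equations by at most $\|F^{[k]}\|$. Expanding $z^Tu=0$ shows that it violates the third by at most $\|v^{[k]}\|\,\|F^{[k]}\|$. A solvable rational system has a solution of norm at most $2^{\rm poly}$, and the distance from any point to its solution set is at most $2^{\rm poly}$ times the violation [23, Ch. 10]. By Lemma 1(b), $\|v^{[k]}-v^*\|$ is at most twice the distance from $v^{[k]}$ to the zeros. Now use Lemma 1(c). ∎

We also note that multiplying $b$ by $\Lambda>0$ and $c$ by $\Lambda'>0$ gives $\Lambda$ times the run of the original problem with penalty $\rho\Lambda/\Lambda'$. We refer to this as *rescaling*.

## 3 Spectra of the Regimes

The flag matrix $D$ is diagonal, with entry $+1$ where $u_i=0$ and $-1$ where $u_i<0$. A regime is a maximal sequence of passes with the same $D$. During it,

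$$F(v)=B_Dv-h,\qquad B_D=\tfrac12(I-N)(I+D)+\tfrac12N(I-D).$$

The operator of [3] is $M_D=D(I-B_D)D$. A regime is of *constant-step* type if the augmented matrix of [3] has a nontrivial Jordan block, that is, if $h$ is not in the range of $B_D$.

The matrix $I-2B_D=(2N-I)D$ is orthogonal. Hence $B_D$ is normal, and each eigenvalue $\lambda$ of $M_D$ satisfies $|\lambda|^2+|1-\lambda|^2=1$. Define

$$\chi=\max\{1/|1-\lambda| : \lambda\neq1 \text{ is an eigenvalue of some } M_D\}\ge1 .$$

The slowest rate over all regimes is then $\sqrt{1-\chi^{-2}}$. This is a spectral form of the condition measure $\bar\chi_A$ used in [26].

**Lemma 3.**

a. *If $x$ is orthogonal to the nullspace of $B_D$, then $\|x\|\le\chi\|B_Dx\|$.*

b. *Let $x$ be supported on an index set $S$. If $S$ supports no nonzero vector of the nullspace of $A$, then $\|x\|\le\chi\|(I-N)x\|$. If $S$ supports no nonzero vector of the row space, then $\|x\|\le\chi\|Nx\|$.*

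c. *If $A$ is totally unimodular, then $\chi\le n$.*

**Proof:** Part (a) follows from normality. Split $x=x_++x_-$ according to the flags, so that $\|B_Dx\|^2=\|(I-N)x_+\|^2+\|Nx_-\|^2$. Thus $B_Dx=0$ iff $x_+$ lies in the nullspace of $A$ and $x_-$ in the row space. For (b), apply (a) with the plus flags exactly on $S$, or exactly off $S$.

For (c), let $x$ be orthogonal to the nullspace of $B_D$. Then $x_+$ is the shortest vector on the plus indices with image $Ax_+$. Extend a maximal independent set of those columns to a basis $\mathcal B$. Another such vector is $A_{\mathcal B}^{-1}A(I-N)x_+$, padded with zeros. The entries of $A_{\mathcal B}^{-1}A$ are $0,\pm1$, so $\|x_+\|\le n\|(I-N)x_+\|$. The row space is also the nullspace of a totally unimodular matrix, so likewise $\|x_-\|\le n\|Nx_-\|$. ∎

The next lemma is a proximity statement in the style of [5].

**Lemma 4.** *For all $v,v'$ and each index $j$,*

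$$\min\{|z_j-z_j'|,\ |u_j-u_j'|\}\le\chi\|F(v)-F(v')\|.$$

**Proof:** Let $p=z-z'$ and $q=u-u'$, so that $p_iq_i\ge0$ for all $i$. Consider the polyhedron of vectors $x$ with $Ax=Ap$ whose nonzero entries have the signs of the corresponding nonzero entries of $p$. By Lemma 3(b), its vertices have norm at most $\chi\|(I-N)p\|$. Hence it has a recession direction $g$ with $\|p-g\|\le\chi\|(I-N)p\|$.

In the same way, there is a row space vector $g'$, conforming in sign to $q$, with $\|q-g'\|\le\chi\|Nq\|$. All products $g_ig_i'$ are nonnegative and their sum is zero, so $g_j=0$ or $g_j'=0$. Finally, $(I-N)p$ and $Nq$ are orthogonal and add up to $F(v)-F(v')$. ∎

## 4 Skipping Regimes

Lemma 4 says that once the steps are short, all later iterates lie near a single orthant, although the flags may keep changing. We can therefore use one operator $B_D$ across many regimes.

**Lemma 5.** *There is an absolute constant $C_0$ such that $\|F^{[k]}\|\le C_0n^3\chi^8R/(k+1)$ for all $k$.*

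**Proof:** Let $0<r\le R$, and suppose that $K\ge1$ consecutive passes have $r/2<\|F^{[k]}\|\le r$. Renumber them $0,\dots,K-1$, and put $\theta=2\sqrt n\,\chi$.

a. Give index $j$ the flag $+1$ if $z_j^{[k]}>2\chi r$ for some $k\ge0$, and $-1$ otherwise. Call this matrix $D$ and write $B=B_D$. For a plus index, Lemma 4 gives $|u_j^{[l]}|\le2\chi r$ for all $l\ge0$. So the part $\hat v=D\min\{Dv,0\}$ of $v$ that disagrees with $D$ satisfies $\|\hat v^{[k]}\|\le\theta r$. From (2),
$$F(v)=Bv+(I-2B)\hat v-h. \tag{3}$$

b. Let $P$ be the orthogonal projector onto the nullspace of $B$. By normality $PB=0$, so $PF^{[k]}=P\hat v^{[k]}-Ph$ and $\|Ph\|\le(\theta+1)r$. By (3) and Lemma 3(a), the vectors $a^{[k]}=(I-P)(v^{[k]}-v^{[0]})$ have norm at most $\chi(2+2\theta)r\le3\chi\theta r$.

c. Let $g^{[k]}=(I-P)F^{[k]}=a^{[k]}-a^{[k+1]}$. Summation by parts and Lemma 1(c) give
$$\sum_{k<K}\|g^{[k]}\|^2=\sum_{0<k<K}\langle g^{[k]}-g^{[k-1]},a^{[k]}\rangle-\langle g^{[K-1]},a^{[K]}\rangle\le6\chi\theta r^2\sqrt K .$$

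d. By (b),
$$\|F^{[k]}\|^2=\|g^{[k]}\|^2-\langle Ph,F^{[k]}\rangle+\langle\hat v^{[k]},F^{[k]}\rangle-\langle\hat v^{[k]},g^{[k]}\rangle .$$
The function $\frac12\|\hat v\|^2$ has the 1-Lipschitz gradient $\hat v$, so
$$2\langle\hat v^{[k]},F^{[k]}\rangle\le\|\hat v^{[k]}\|^2-\|\hat v^{[k+1]}\|^2+\|F^{[k]}\|^2 .$$
Sum over $k<K$, use $\|\sum F^{[k]}\|\le2R$, apply Cauchy–Schwarz to the terms $\langle\hat v^{[k]},g^{[k]}\rangle$, and divide by $r^2$. The result is
$$K/8\le6\chi\theta K^{1/2}+3\theta R/r+\theta^2/2+\theta\sqrt{6\chi\theta}\,K^{3/4}.$$

e. Hence $K=O(\theta R/r+\chi^2\theta^6)=O(n^3\chi^8R/r)$. The norms $\|F^{[k]}\|$ are nonincreasing and at most $R$, so summing this bound over $r=R,R/2,R/4,\dots$ proves the lemma. ∎

We now replace $\tau$ passes by $\tau$ equal steps, choosing the step so that it is the correct one at the last of them.

> **Algorithm 2: One Jump of Length $\tau$**
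> Start with a vector $y$.
> 1. Solve $p+(\tau-1)F(p)=y$ for $p$.
> 2. Return $y-\tau F(p)$.

For $\tau=1$ this is one pass of ADMM. In general it is a proximal point step for the splitting operator of [9]. Step 1 amounts to minimizing $\frac12z^TQz-g^Tz$ over $z\ge0$, where

$$Q=\tau(I-N)+N/\tau,\qquad g=(I+(\tau-1)N)^{-1}(y+(\tau-1)h),$$

and setting $p=z+g-Qz$. Since $Q$ is positive definite, this can be done exactly in polynomial time [14]. The following estimate is related to those for implicit time stepping in [6, 21].

**Lemma 6.** *If a jump of length $\tau$ takes $y$ to $y'$, then for every $k$*

$$\|v^{[k+\tau]}-y'\|^2\le\|v^{[k]}-y\|^2+\tfrac12(\tau-1)\sum_{i<\tau}\|F^{[k+i]}\|^2 .$$

**Proof:** Let $G=F(p)$, $F_i=F^{[k+i]}$ and $e_i=v^{[k+i]}-(y-iG)$. Then $e_{i+1}=e_i-(F_i-G)$ and $e_i=v^{[k+i]}-p-(\tau-1-i)G$. By Lemma 1(a) and $\langle F_i-G,G\rangle\le\|F_i\|^2/4$,

$$\langle F_i-G,e_i\rangle\ge\|F_i-G\|^2-(\tau-1)\|F_i\|^2/4\qquad(0\le i<\tau).$$

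Hence $\|e_{i+1}\|^2\le\|e_i\|^2+\frac12(\tau-1)\|F_i\|^2$. ∎

**Theorem 7.** *Suppose we are given a solvable LP (1) with rational data, a rational $\rho>0$, a bound $\chi_0\ge\chi$, a tolerance $\delta\in(0,1)$, and either $K=\infty$ or a positive integer $K$ in binary. Then a vector within $\delta\|v^*\|$ of $v^{[K]}$ (where $v^{[\infty]}=v^*$) can be computed in time polynomial in the input size, $\chi_0$ and $1/\delta$. For totally unimodular $A$, the time is polynomial in the input size and $1/\delta$.*

**Proof:** We may assume $h\ne0$, and then $R\ge\|F^{[0]}\|=\|h\|\ge2^{-\rm poly}$. By Lemma 2, the case $K=\infty$ reduces to a finite $K\le2^{\rm poly}/\delta^2$ with tolerance $\delta/2$.

Let $C=C_0n^3\chi_0^8$ and $\vartheta=\delta^2/(2C^2\lceil1+\log_2K\rceil)$. Start from $y=0$ and $k=0$. Repeatedly make a jump of length $\tau=\min\{1+\lfloor\vartheta k\rfloor,\,K-k\}$ and add $\tau$ to $k$. This takes $J=O(\vartheta^{-1}\log2K)$ jumps. By Lemmas 5 and 6, the squared error is at most

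$$\tfrac12\vartheta\sum_{k<K}k\|F^{[k]}\|^2\le\tfrac12\vartheta C^2R^2(1+\ln K)\le\delta^2R^2/4 .$$

Rounding each result to within $\delta\|h\|/(2J)$ adds at most $\delta R/2$ to the error and keeps all bit lengths polynomial. The last assertion follows from Lemma 3(c). ∎

## 5 Constant-Step Regimes as a Descent Path

We turn to the lower bounds. A *descent path* for (1) is a pair $\xi(t),\mu(t)$, $t\ge0$, with finitely many pieces. Here $\xi$ is continuous, piecewise linear and feasible, $\mu\le0$ is piecewise constant and right-continuous, and

$$\dot\xi=-N(c+\mu),\qquad \mu_i\xi_i=0\ \text{ for all }i.$$

We require $\xi(0)=A^+b$ and $\mu(0)=0$.

**Lemma 8.** *Suppose a descent path has at most $\Omega$ pieces and $\|\dot\xi\|,\|\mu\|\le\Omega$. Put $\Theta=4\Omega^2$ and $\tilde v^{[k]}=\xi(k/\rho)+\mu(k/\rho)/\rho$. Then for every $\rho>0$,*

$$\|v^{[k]}-\tilde v^{[k]}\|\le\Theta/\rho\quad(k\ge1),\qquad\sum_{k\ge1}\|N(\rho u^{[k]}-\mu(k/\rho))\|^2\le2\Theta^2 .$$

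**Proof:** Since $T(0)=h=T(A^+b)$, we may take $v^{[0]}=\tilde v^{[0]}$. By (2), $F(\tilde v^{[k]})=-\dot\xi(k/\rho)/\rho$. So the defect $\delta_k=\|\tilde v^{[k+1]}-T(\tilde v^{[k]})\|$ vanishes unless a piece ends in $(k/\rho,(k+1)/\rho]$, and it never exceeds $4\Omega/\rho$. Thus $\sum\delta_k\le\Theta/\rho$, and nonexpansiveness gives the first bound.

Writing $e_k=\|v^{[k]}-\tilde v^{[k]}\|$, Lemma 1(a) then gives

$$e_{k+1}^2\le e_k^2-\|F^{[k]}-F(\tilde v^{[k]})\|^2+2\delta_k\Theta/\rho .$$

Sum over $k$ and use $N(F^{[k]}-F(\tilde v^{[k]}))=N(u^{[k]}-\mu(k/\rho)/\rho)$. ∎

## 6 Networks of Stops

A *network* has $d$ cells with widths $r_j\ge1$, a vector $\beta$, and a strictly lower triangular matrix $W$. Its *motion* is the continuous piecewise linear function $y(t)$ with $y_j(0)=r_j/2$, $0\le y_j\le r_j$, and

$$\dot y=\omega-\lambda,\qquad\omega=\beta+W\dot y, \tag{4}$$

where $\lambda_j>0$ only if $y_j=r_j$, and $\lambda_j<0$ only if $y_j=0$. Thus cell $j$ moves with its *drive* $\omega_j$, except that it rests when the drive pushes it against an end. The motion is determined cell by cell and has finitely many pieces.

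Each cell is a stop operator of hysteresis theory [16]. Reflected motions with general nonsymmetric couplings were used to simulate machines in [11]. Here the coupling will have to come from a symmetric matrix, which is why we allow no feedback.

**Lemma 9.** *For each $\ell\ge1$ there is a network of $2\ell+3$ cells, the* clock, *with the following behavior on each interval $(m+1,m+2)$, $0\le m<2^{\ell+1}$. Every drive is constant and at least 1 in absolute value. Every cell either moves throughout or rests throughout. The set of resting cells determines $m$.*

**Proof:**

a. Take three *timers* with drive 1 and widths $2$, $2(1+2^\ell)$ and $2(1+2^{\ell+1})$. Their velocities are the indicators of $[0,1)$, $[0,1+2^\ell)$ and $[0,1+2^{\ell+1})$.

b. Call a linear combination of velocities of existing cells a *signal*. Every further cell has $\beta_j=0$, and we specify its drive for $t\ge1$ as a signal. We always add the multiple of $\dot y_1$ that makes the drive equal to $-r_j/2$ on $[0,1)$. This is possible because, inductively, all velocities are constant there. So each further cell is at 0 at time 1.

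c. Put $s_0=\dot y_3$. We construct signals $s_1,\dots,s_{\ell+1}$ such that $s_i=(-1)^{m_i}$ on $(m+1,m+2)$, where $m_1\cdots m_{\ell+1}$ is the binary expansion of $m$. Start with $s_1=2\dot y_2-\dot y_3$. Given $s_i$, add a cell $y'$ of width $2^{\ell-i}$ and drive $s_i$, and a cell $y''$ of width $2^{\ell-i+1}$ and drive $(3s_i+s_0)/2$. On the four quarters of each period of $s_i$,
$$s_i=(1,1,-1,-1),\qquad\dot y'=(1,0,-1,0),\qquad\dot y''=(2,0,-1,-1).$$
Hence $s_{i+1}=2\dot y''-2\dot y'-s_i$ has the required pattern $(1,-1,1,-1)$.

d. The second timer rests iff $m_1=1$, and the cell $y'$ of stage $i$ rests iff $m_{i+1}=1$. ∎

**Lemma 10.** *Given a quantified Boolean formula $\mathsf Q_1X_1\cdots\mathsf Q_\ell X_\ell\,\psi$, one can construct in polynomial time a network whose last cell has width 1 and comes to rest at the truth value of the formula.*

**Proof:** We extend the clock, following the convention in (b) above. Group its unit intervals into $2^\ell$ *cycles* of length 2. Call a signal *Boolean* if on the first half of each cycle it is constant and equal to 0 or 1. The Boolean signals $X_i=(s_0-s_i)/2$, $1\le i\le\ell$, run through all assignments in lexicographic order. As in domino logic [15], the second half of a cycle is used for resetting.

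a. *Gates.* Let $a$ be a signal with $|a|\le C$ that is a constant integer at most 1 on each first half. Add a cell of width 1 with drive $a-(C+1)(s_0-s_{\ell+1})/2$. In each first half it starts at 0 and has velocity $\max\{a,0\}$. In each second half it returns monotonically to 0. Its velocity is therefore Boolean, and we say that it *fires* when this value is 1. For Boolean $a',a''$, the choice $a=a'+a''-s_0$ gives AND, and $s_0-a'$ gives NOT.

b. *Latches.* Take two gates, *set* and *clear*, that never fire in the same cycle. Add a cell of width 1 with drive $\omega=\dot y_{\rm clear}-\dot y_{\rm set}$, and suppose it begins a cycle at $y\in\{0,1\}$.
   - If neither gate fires, it stays put.
   - If *set* fires, it has velocity $-y$ in the first half and is then carried from 0 to 1.
   - If *clear* fires, it has velocity $1-y$ in the first half and is then carried from 1 to 0.

   A gate with input $\omega-\dot y$ thus fires exactly when *clear* fires and the latch held 1. We call this gate the *read*.

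c. *Quantifiers.* Let $E_i=X_{i+1}\wedge\dots\wedge X_\ell$, with $E_\ell=s_0$. For $i=\ell,\dots,0$ we construct a Boolean signal $V_i$. In every cycle with $E_i=1$, it will equal $\mathsf Q_{i+1}X_{i+1}\cdots\mathsf Q_\ell X_\ell\,\psi$ at the current $X_1,\dots,X_i$. Take $V_\ell=\psi$. Given $V_i$, add a latch with
$$\text{set}=E_i\wedge\neg X_i\wedge V_i,\qquad\text{clear}=E_i\wedge X_i .$$
The cycles with $E_i=1$ come in consecutive pairs, with the same $X_1,\dots,X_{i-1}$ and with $X_i=0$ and then $X_i=1$. In the second cycle of a pair, the read reports the value of $V_i$ from the first. Let $V_{i-1}$ be the AND or OR of the read and $V_i$, according to $\mathsf Q_i$.

d. The last cell is a latch that is set by $E_0\wedge V_0$ and never cleared. Once the timers stop, all other drives vanish. Each new cell increases the bound on the signals by at most a constant factor, so all data have polynomial length. ∎

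An *$\varepsilon$-motion* is a solution $\tilde y$ of (4), with finitely many pieces, in which $W$ is replaced by an arbitrary matrix $\tilde W$ within $\varepsilon$ of it entrywise. Let $\Gamma\ge2$ bound all $r_j$, $|\beta_j|$ and $|W_{ji}|$, and set

$$\Gamma_1=(3\Gamma)^d,\qquad\varepsilon=(200d^2\Gamma\Gamma_1^2)^{-1}. \tag{5}$$

**Lemma 11.** *Every $\varepsilon$-motion satisfies the following.*

a. *$|\tilde y_j(t)-y_j(t)|\le1/(100d)$ for all $j$ and $t$.*

b. *If the network is the clock, then on each window $[m+\frac32,m+\frac74]$, $0\le m<2^{\ell+1}$, the cells that rest in $y$ rest at the same end in $\tilde y$, with $|\tilde\lambda_j|\ge\frac12$. The other cells are at least $\frac15$ from both ends.*

**Proof:** We repeatedly use the fact that $e_j\le a+2\Gamma\sum_{i<j}e_i$ for all $j$ implies $e_j\le a\Gamma_1$.

a. Suppose $|\int_0^t(\tilde\omega_j-\omega_j)|\le\zeta$ for all $t$, and let $L(t)=\int_0^t(\tilde\lambda_j-\lambda_j)$. Whenever $L>\zeta$ we have $\tilde y_j<y_j$, hence $\tilde\lambda_j\le0\le\lambda_j$ and $\dot L\le0$. By this and the symmetric argument, $|L|\le\zeta$, so $|\tilde y_j-y_j|\le2\zeta$. With $e_j=\sup|\tilde y_j-y_j|$, we may take $\zeta=d\varepsilon\Gamma+\Gamma\sum_{i<j}e_i$. Thus $e_j\le2d\varepsilon\Gamma\Gamma_1$.

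b. Since $|\dot{\tilde y}_j|\le|\tilde\omega_j|$, we have $\|\dot{\tilde y}\|_\infty\le\Gamma_1(\Gamma+d\varepsilon\|\dot{\tilde y}\|_\infty)$, and so $\|\dot{\tilde y}\|_\infty\le2\Gamma\Gamma_1$. Let $I_j=[m+\frac54+\frac j{50d},\,m+\frac74]$, and let $\Delta_j$ be the supremum of $|\tilde\omega_j-\omega_j|$ on $I_{j-1}$. We show by induction that the claim for cell $j$ holds on $I_j$, with $|\dot{\tilde y}_j-\dot y_j|\le\Delta_j$ there. The induction hypothesis gives
$$\Delta_j\le2d\varepsilon\Gamma\Gamma_1+\Gamma\sum_{i<j}\Delta_i,$$
so $\Delta_j\le1/(100d)$. A moving cell of $y$ is at least $\frac14$ from both ends on $I_0$. By (a), its counterpart is at least $\frac15$ from them and follows its drive. The counterpart of a resting cell is within $1/(100d)$ of the same end and is driven toward it at speed at least $\frac12$. It arrives within time $1/(50d)$ and stays. ∎

## 7 Embedding in a Transportation Problem

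A transportation problem has one variable for each *route*, that is, each pair of a source and a sink. The constraints prescribe the supplies and demands. With one redundant equation deleted, its matrix is totally unimodular and has full row rank [23].

We must produce very weak couplings between cells with no freedom in this matrix. We obtain them from an electrical network of unit resistors. Consider a graph with $d$ distinguished edges, the *ports*, whose other edges, the *resistors*, connect all the nodes. For port flows $\phi$, let $J\phi$ be the circulation of least norm with those flows, and put $H=J^TJ$.

The next proof combines a balanced realization of dominant matrices, as in [24], with the use of contracting maps to reach high precision with small gadgets, as in [2].

**Lemma 12.** *Let $E$ be a rational symmetric $d\times d$ matrix with $\|E\|\le1/(20d^2)$, and let $\kappa=1+2/(3d)$. Given $m\ge1$, one can construct in time polynomial in $m$ and the size of $E$ a loopless graph whose resistors contain a cycle, and for which*

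$$I\preceq H\preceq2I,\qquad\|H-\kappa(I-E)\|=O(d\,4^{-m}).$$

**Proof:**

a. Take a two-terminal network of conductance $G$. Put one resistor in series with it, and then $i$ paths of six resistors in parallel. The new conductance is $i/6+G/(1+G)$. For $i=3,\dots,8$ these maps contract $[1,2]$ by a factor of at least 4, and their images have union $[1,2]$. Pull a target in $[1,2]$ back through $m$ of them and replace the result by 1. This realizes the target to within $4^{-m}$ by a conductance in $[1,2]$, using $O(m)$ resistors.

b. Let port $j$ run from node $j^-$ to node $j^+$, and also join these two nodes by a conductance $G_j$. For $i<j$, join $i^+j^+$ and $i^-j^-$ by identical conductances $G_{ij}$. Join $i^+j^-$ and $i^-j^+$ by identical conductances $G'_{ij}$. Extend the notation symmetrically. Potentials $\pm\pi_j$ at $j^\pm$ then draw currents $\pm(Y\pi)_j$, where
$$Y_{ij}=G'_{ij}-G_{ij},\qquad Y_{jj}=2G_j+\sum_{i\ne j}(G_{ij}+G'_{ij}).$$
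The flow of least norm is the electrical one, so $H=I+2Y^{-1}$. With all conductances at least 1, diagonal dominance gives $Y\succeq2I$.

c. The desired $H$ corresponds to $Y=3d(I-\frac{3d\kappa}2E)^{-1}=3dI+Z$, and the bound on $E$ gives $\|Z\|\le1$. So the targets $G_{ij}=(3-Z_{ij})/2$, $G'_{ij}=(3+Z_{ij})/2$ and $G_j=(3+Z_{jj})/2$ lie in $[1,2]$. Realize them by (a). ∎

**Lemma 13.** *Given a network with rational data, one can construct in polynomial time a rational $\eta\in(0,1)$ and a transportation problem with rational costs and positive rational supplies and demands. This problem has a descent path with $\Omega\le2^{\rm poly}$. For some $\varepsilon$-motion $\tilde y$, with $\varepsilon$ as in (5), the path satisfies the following for $t\ge1$.*

a. *Source $j\le d$ has supply $\eta^jr_j$ and ships $\eta^j\tilde y_j$ and $\eta^j(r_j-\tilde y_j)$ on two fixed routes. When $\tilde\lambda_j\ne0$, the empty one of these has multiplier at most $-2\eta^j|\tilde\lambda_j|$.*

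b. *The remaining routes form two fixed classes, one with $\xi_i\ge1$ and one with $\mu_i\le-1$. The first class contains a cycle and connects all sinks and all remaining sources.*

**Proof:**

a. *The graph.* Let $\Sigma=\mathrm{Diag}(\eta,\dots,\eta^d)$ and $E=\Sigma W\Sigma^{-1}+(\Sigma W\Sigma^{-1})^T$. The entries of $E$ are at most $\Gamma\eta$ in absolute value. Moreover $\Sigma^{-1}E\Sigma=W+\Sigma^{-2}W^T\Sigma^2$, where the last term has entries at most $\Gamma\eta^2$. Choose $\eta=2^{-\rm poly}$ small enough, and then $m={\rm poly}$ large enough in Lemma 12, that
$$\tilde W=I-\Sigma^{-1}H\Sigma/\kappa$$
is within $\varepsilon$ of $W$ entrywise. Put $a_j=\eta^jr_j/2$ and $\gamma=-\kappa\Sigma\beta$.

b. *The port flows.* We construct a path in the box $|\phi_j|\le a_j$, starting at 0, with
$$H\dot\phi+\gamma+\nu=0,\qquad\nu\text{ in the normal cone of the box at }\phi. \tag{6}$$
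At the current point, choose the $\nu$ in this cone that minimizes $(\gamma+\nu)^TH^{-1}(\gamma+\nu)$. By the optimality conditions, $\dot\phi$ is a feasible direction and $\nu_j\dot\phi_j=0$. Follow it until it would leave the box. At that point $\nu$ is still in the cone but is no longer optimal, so the minimum strictly decreases. The minimum depends only on the face of the box, so there are at most $3^d$ pieces, the last with $\dot\phi=0$.

   Comparison with $\nu=0$ shows that $f=J\phi$ satisfies $\|\dot f\|\le\|\gamma\|$ and $\|\nu\|\le3\|\gamma\|$. By (6), $\tilde y=\Sigma^{-1}\phi+r/2$ is an $\varepsilon$-motion with $\tilde\lambda=\Sigma^{-1}\nu/\kappa$. The initial velocity of $f$ is $g=-JH^{-1}\gamma$.

c. *Supplies and demands.* Give each resistor $e$ the number $a_e=1+2\sum_{j\le d}a_j$, so that $|f_e|\le a_e-1$ always. The sinks are the nodes of the graph, each with demand $\bar b=1+\sum_ea_e$, summed over all edges. Each edge $e$, oriented from $e^-$ to $e^+$, is a source with supply $2a_e$ and two *own* routes $(e,e^\pm)$. Each node $o$ also gets a padding source $i$ with one own route $(i,o)$ and supply $a_i=\bar b-\sum_{e\ni o}a_e\ge1$.

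   For an edge vector $f$, let the plan $x(f)$ put $a_e\pm f_e$ on $(e,e^\pm)$, the full supply on each padding route, and zero elsewhere. It satisfies the equality constraints iff $f$ is a circulation. Since all demands are equal, the plan that splits each supply evenly is feasible. It is constant along each source and so lies in the row space. Hence it is $A^+b$.

d. *Costs.* Let $p$ be the number of sources and $K=\lceil(1+10p\|\gamma\|_1)/\min_ia_i\rceil$. Set
$$c_{io}=K\,(a_i-x(g/K)_{io}).$$
Thus $c=\mp g_e$ on $(e,e^\pm)$, $c=0$ on the own routes of padding sources, and $c=Ka_i$ on routes that are not own. The first piece of $f$ lasts at least time $1/K$, so $f(1/K)=g/K$. Also $-Nc=K(x(g/K)-A^+b)$. Hence the straight line from $A^+b$ to $x(g/K)$, traversed in time $1/K\le1$ with $\mu=0$, is the first piece of a descent path.

e. *The rest of the path.* For $t\ge1/K$, put $\xi=x(f(t))$. Let $\mu=2\min\{\pm\nu_j,0\}$ on $(j,j^\pm)$, and $\mu=0$ on the other own routes. These multipliers are complementary to $\xi$.

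   Let $\varrho$ be the restriction of $\dot\xi+c+\mu$ to the own routes. The nullspace vectors supported on own routes are $x(\psi)-x(0)$ for circulations $\psi$. The range of $J$ is orthogonal to the circulations that vanish on the ports, so $J^T\psi=H\psi_{\rm port}$. By (6),
$$\langle\varrho,x(\psi)-x(0)\rangle=2\langle\dot f-g,\psi\rangle+2\nu^T\psi_{\rm port}=0 .$$
Hence $\varrho$ extends to a vector $\pi$ in the row space of $A$.

   The own routes connect all sources and sinks, so every other route closes a cycle with them. The alternating sum of $\pi$ around that cycle is zero, which gives $|\pi_{io}|\le\|\varrho\|_1\le10p\|\gamma\|_1$. On those routes put $\mu_{io}=\pi_{io}-Ka_i\le-1$. Then $\dot\xi+c+\mu=\pi$, so $\dot\xi=-N(c+\mu)$.

   There are at most $3^d+1$ pieces, and all quantities are at most $2^{\rm poly}$. The first class in the statement consists of the own routes of the resistors and padding sources. ∎

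A classical perturbation removes degeneracy without disturbing a prescribed part of the run.

**Lemma 14.** *Consider a transportation problem with integer data, positive supplies and demands, $p$ sources and $\rho=1$. Multiply all data by an integer $\Lambda\ge2^{n+1}$. Then add 1 to each supply, $p$ to the last demand, and $2^i$ to the $i$-th cost. In the new problem every cycle has nonzero cost, and the solution and its multipliers are unique and strictly complementary. Its $k$-th iterate, divided by $\Lambda$, is within $k\,2^{O(n)}/\Lambda$ of the old one.*

**Proof:** The cost of a cycle is congruent modulo $\Lambda$ to a signed sum of distinct powers of 2, and that sum is nonzero and smaller than $\Lambda$ in absolute value. In the support of a feasible plan, a component missing the last sink would contain a number of sources divisible by $\Lambda$, hence none. This is impossible because demands are positive.

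So an optimal vertex is supported on a spanning tree. Its multipliers off the tree are the negatives of the costs of the fundamental cycles, which are nonzero. This gives uniqueness and strict complementarity. After division by $\Lambda$, the vector $h$ has changed by at most $2^{O(n)}/\Lambda$, and $T$ is nonexpansive. ∎

## 8 Lower Bounds

**Theorem 15.** *For each $\ell\ge1$ one can construct, in time polynomial in $\ell$, a transportation problem with integer data and $n$ variables such that:*

a. *its solution and multipliers are unique and strictly complementary;*

b. *every eigenvalue other than 1 of every $M_D$ has modulus at most $\sqrt{1-n^{-2}}$;*

c. *Algorithm 1 with $\rho=1$ passes through at least $2^\ell$ constant-step regimes with distinct flag matrices, each lasting at least $2^\ell$ passes.*

**Proof:** Apply Lemma 13 to the clock, and put $\zeta=\eta^d/5$. By Lemma 11(b), on the $m$-th window there is a fixed set $S_m$ of routes with $\xi_i\ge\zeta$ on $S_m$ and $\mu_i\le-\zeta$ off $S_m$. These sets are distinct by Lemma 9. Each contains a cycle and connects all sources and sinks, so its complement supports no nonzero vector of the row space.

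Take $\rho\ge\max\{1,2\Theta/\zeta\}$, and let $k/\rho$ lie in this window. By Lemma 8, $v_i^{[k]}\ge\zeta/2$ on $S_m$. Thus $\rho u^{[k]}-\mu$ vanishes on $S_m$, and Lemma 3(b,c) gives

$$\|\rho u^{[k]}-\mu\|\le n\|N(\rho u^{[k]}-\mu)\| .$$

By Lemma 8, the right side exceeds $\zeta/2$ for at most $8n^2\Theta^2/\zeta^2$ passes, a number independent of $\rho$. At all other passes in the window, $v_i^{[k]}\le-\zeta/(2\rho)$ off $S_m$, so the plus flags are exactly $S_m$. The window contains at least $\rho/4-1$ passes. Hence for a suitable $\rho=2^{\rm poly}$, every window contains more than $2^\ell$ consecutive passes with these flags.

Rescale to integer data and penalty 1, and apply Lemma 14. Only $2^{\rm poly}$ passes are involved and the signs have margin $2^{-\rm poly}$, so a suitable $\Lambda=2^{\rm poly}$ preserves them. This gives (a), and (b) is Lemma 3(c).

Finally, the signed indicator $g$ of a cycle in $S_m$ lies in the nullspace of the corresponding $B_D$, and $g^Th=-g^Tc\ne0$. As $B_D$ is normal, $h$ is not in its range. So these regimes are of constant-step type. ∎

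**Theorem 16.** *Suppose we are given a transportation problem with integer data and a designated route. We are promised that the limit $z^*$ of Algorithm 1 with $\rho=1$ puts either less than 5% or more than 95% of that source's supply on this route. Deciding which is PSPACE-complete.*

*The same holds with $z^*$ replaced by $z^{[k]}$, for $k$ given in binary, even when the solution is unique and strictly complementary. Consequently, unless P = PSPACE, the dependence on $1/\delta$ in Theorem 7 cannot be reduced to a polynomial in $\log(1/\delta)$, even for transportation problems.*

**Proof:**

a. By Lemma 2, the limit is reached to the needed accuracy in $2^{\rm poly}$ passes. By nonexpansiveness, rounding errors at most add up. So the passes can be simulated with polynomially many bits, and both problems are in PSPACE.

b. Deciding a quantified Boolean formula is PSPACE-complete [25]. Apply Lemmas 10 and 13, and designate the route carrying $\eta^d\tilde y_d$. Its source has supply $\eta^d$. By Lemmas 8 and 11(a), if $\rho\ge100\Theta/\eta^d$, then the fraction that $z^*$ puts on this route is within $0.02$ of the truth value. Rescaling gives integer data and penalty 1.

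c. For the second problem, use Lemma 2 to choose $k=2^{\rm poly}$ so that the fraction for $z^{[k]}$ is within $0.03$ of the truth value. Then apply Lemma 14 with $\Lambda=2^{\rm poly}$ large enough to change it by less than $0.01$.

d. Since $\|v^*\|\le2^{\rm poly}$, an approximation with a suitable $\delta=2^{-\rm poly}$ decides either problem. ∎

## 9 Examples

**Example 1.** The production problem in [3] has four variables and a regime with rate about $0.999896$, so $\chi\ge69$. By Lemma 3(c), no transportation problem with fewer than 69 variables has so slow a regime, whatever its data. The long runs of Theorem 15 thus arise differently: their transients decay quickly, but the constant step keeps changing.

**Example 2.** For $\ell=1$, the clock has widths $(2,6,10,1,2)$. The first three drives equal 1, and

$$\omega_4=-\tfrac32\dot y_1+2\dot y_2-\dot y_3,\qquad\omega_5=-3\dot y_1+3\dot y_2-\dot y_3 .$$

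Its four phases are as follows.

| time | $\dot y$ | resting cells |
|---|---|---|
| $(1,2)$ | $(0,1,1,1,2)$ | 1 |
| $(2,3)$ | $(0,1,1,0,0)$ | 1, 4, 5 |
| $(3,4)$ | $(0,0,1,-1,-1)$ | 1, 2 |
| $(4,5)$ | $(0,0,1,0,-1)$ | 1, 2, 4 |

Each further pair of cells doubles the number of phases. In the transportation problem, cell $j$ moves an amount of goods scaled by $\eta^j$. The later cells therefore multiply the regimes while barely affecting the plan, which is how Theorems 7 and 15 can both hold.

## 10 Conclusions

A spectral gap common to all regimes controls the run of ADMM at any fixed relative resolution, and there the run can be reproduced by polynomially many jumps. It does not give comparable control of the fine structure. An acceleration scheme that follows the ADMM trajectory and spends even one operation per regime cannot run in polynomial time on all transportation problems.

Theorem 7 is a complexity result rather than a practical method, since its exponents are large and each jump solves a quadratic program. The lower bounds use integers with many digits, and the count in Theorem 15 is exponential only in a small power of $n$. We have not treated relaxation, adaptive penalties, restarts or quadratic objectives. We also do not know whether the lower bounds persist for assignment problems, where only the costs can vary.
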